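# Leaks in Long Attribute-Wise Augmentation Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminator augmentation rests on the principle that a distribution can be recovered from its augmented version even when individual images cannot. We determine when this recovery is stable, for images with $K$ finite-valued attributes that are augmented independently by stages of bounded condition number. For arbitrary data and unrestricted generators, the condition number at fixed per-attribute Wasserstein accuracy is subexponential in $K$ exactly when individual images can be restored, up to a vanishing fraction of errors, given an arbitrarily small fraction of clean attributes. For masking and group augmentations this yields a sharp safety limit on the augmentation probability. We then show that conditioning does not compound, at fixed per-attribute KL accuracy, if both distributions are spectrally independent and the conditional marginals of the data are bounded below. In that setting, masking makes polynomially many training images sufficient against an unrestricted discriminator, whereas the unaugmented objective can need exponentially many.

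## 1 Introduction

Generative adversarial networks [10] can be trained on small datasets by augmenting every image shown to the discriminator. Karras et al. [12], building on Bora et al. [5], justify this by invertibility. If the augmentation operator $\mathcal T$ is injective, then $\mathcal T\mathbf x=\mathcal T\mathbf y$ forces the generated distribution $\mathbf x$ to equal the data distribution $\mathbf y$, and nothing *leaks*. They stress that this does not require undoing the augmentation on any single image. The same principle underlies learning from corrupted data [5, 7].

Training never achieves exact equality, so what matters is conditioning. A group augmentation executed with probability $p$ has a condition number of order $1/(1-p)$ [12, App. C.5.1]. Composing $K$ such stages gives a guarantee that deteriorates exponentially in $K$, as does the probability that the discriminator sees a clean image. Whether this loss is real decides whether the principle says anything about long pipelines.

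In this paper we answer the question for pipelines whose stages act independently on separate, finite-valued attributes. We first allow arbitrary generators. For every data distribution, we bound the largest undetectable leak from above and below by errors of restoring a single image. Stable recovery of the distribution therefore *does* require undoing the augmentation image by image (Section 2).

We then show that this obstruction disappears when the data and the generator are both weakly dependent and no attribute of the data is nearly determined by the others (Section 3). Under these assumptions, a non-leaking augmentation reduces the worst-case data requirement of the idealized GAN objective from exponential to polynomial (Section 4). All proofs are in the appendices.

## 2 Leaks in long pipelines

### 2.1 Attribute-wise augmentation

An image is a vector $X\in[q]^K$, with $q\ge2$. Its attributes may be pixels, patches, or tokens. A *stage* $\mathcal T_i$ is a Markov kernel from $[q]$ to an arbitrary output space. An *attribute-wise pipeline* $\mathcal T=\bigotimes_i\mathcal T_i$ applies the stages independently and outputs $Z=(Z_1,\dots,Z_K)$.

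We write $\|\cdot\|$ for the $L^1$ norm, $|\cdot|$ for the Euclidean norm, and $\mathrm{TV}(\mathbf x,\mathbf y)=\frac12\|\mathbf x-\mathbf y\|$. Logarithms are natural, and $h$ is the binary entropy function. The pipeline has *stage condition number* at most $\kappa$ if
$$\|f\|\le\kappa\,\|\mathcal T_i f\|\qquad\text{for all } i \text{ and all } f\in\mathbb R^q.$$

Two examples are attribute-wise versions of the cutout and compact-group augmentations of [12].

- A *masking stage* replaces the attribute by a blank symbol with probability $p$. It has $\kappa\le 1/(1-p)$.
- A *group stage* applies, with probability $p$, a uniformly random element of a permutation group of $[q]$. It equals $(1-p)\mathcal I+p\mathcal A$ with $\mathcal A^2=\mathcal A$. Its inverse is $(\mathcal I-p\mathcal A)/(1-p)$, so $\kappa\le(1+p)/(1-p)$.

We measure the size of a leak by the per-attribute Wasserstein distance $W(\mathbf x,\mathbf y)$. This is the smallest expected fraction of differing attributes over all couplings of $\mathbf x$ and $\mathbf y$. Its visibility is $\mathrm{TV}(\mathcal T\mathbf x,\mathcal T\mathbf y)$, the advantage of the best possible discriminator.

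### 2.2 Restoring individual images

Let $X\sim\mathbf y$, and let $S$ contain each index independently with probability $\eta$. A restorer observes $V=(Z,S,X_S)$, that is, the augmented image and a clean *hint*. It outputs a sample from the posterior of $X$ given $V$. The *restoration error* $R_\eta$ is the expected fraction of attributes that it gets wrong. Thus $R_0$ is the error without a hint.

**Theorem 1.** *Let $\mathbf y$ be any distribution on $[q]^K$ and $\mathcal T$ any attribute-wise pipeline.*

*(a) If the stage condition number is at most $\kappa$, then for every $\eta\in[0,1]$ and every $\mathbf x$,*
$$W(\mathbf x,\mathbf y)\le R_\eta+2\kappa\,e^{\eta\kappa K}\,\mathrm{TV}(\mathcal T\mathbf x,\mathcal T\mathbf y).$$

*(b) Let $0<\eta\le\frac14$ and $r>0$. There are $c>0$ and $K_0$, depending only on $q,\eta,r$, with the following property. If $K\ge K_0$ and $R_\eta\ge r$, then some $\mathbf x$ satisfies*
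$$W(\mathbf x,\mathbf y)\ge\tfrac19\sqrt\eta\,r,\qquad \mathrm{TV}(\mathcal T\mathbf x,\mathcal T\mathbf y)\le e^{-cK}.$$

With $\eta=0$, part (a) involves the condition number of one stage only, however long the pipeline is. Part (b) produces a leak that no test can detect reliably from fewer than exponentially many augmented images.

For masking, a hint simply lowers $p$ to $(1-\eta)p$. Write $R_0(p)$ for the restoration error at masking probability $p$. As $K\to\infty$, **the largest undetectable leak under masking lies between $R_0(3p/4)/18$ and $R_0(p)$**, up to vanishing terms, whatever the data.

### 2.3 The safety limit

Define the condition number of $\mathcal T$ at the data $\mathbf y$ and accuracy $\varepsilon$ as
$$\operatorname{cond}_\varepsilon=\sup\{1/\mathrm{TV}(\mathcal T\mathbf x,\mathcal T\mathbf y):W(\mathbf x,\mathbf y)\ge\varepsilon\},$$
with value 1 if there is no such $\mathbf x$. Consider any sequence of data distributions and attribute-wise pipelines with $K\to\infty$ and $q$ fixed.

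**Corollary 2.** *If the stage condition numbers are bounded, the following are equivalent.*

1. *$\operatorname{cond}_\varepsilon=e^{o(K)}$ for every $\varepsilon>0$.*
2. *$R_\eta\to0$ for every $\eta>0$.*
3. *$H(X\mid Z)=o(K)$.*

When one probability $p$ controls all the stages, the transition is abrupt and can be located without hints.

**Corollary 3.** *Suppose every stage is a masking or group stage executed with probability $p<1$. Let $p_c=\sup\{p:R_0(p)\to0\}$.*

- *If $p<p_c$, then $W(\mathbf x,\mathbf y)\le o(1)+\frac4{1-p}\mathrm{TV}(\mathcal T\mathbf x,\mathcal T\mathbf y)$, uniformly in $\mathbf x$.*
- *If $p>p_c$, there are $\varepsilon,c>0$ such that $\operatorname{cond}_\varepsilon\ge e^{cK}$ for infinitely many $K$.*

For these pipelines, **the safety limit is the threshold for restoring individual images.**

### 2.4 Arbitrary augmentations

The illustrative example in [12] blanks the entire image 90% of the time. It is well conditioned, and it leaves the image fully recoverable in the remaining cases. Some such event is necessary for every augmentation, including geometric ones.

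**Proposition 4.** *Let $\mathcal T$ be any Markov kernel from $[q]^K$, and let $a>0$. Put $\gamma=\Pr[P(X\mid Z)>e^{-2aK}]$, where $X\sim\mathbf y$, and $\tau=6\gamma+3e^{-aK/2}$. Choose $\varepsilon\in(0,\frac12]$ with $h(\varepsilon)+\varepsilon\log q\le a/2$. If $\tau\le\frac12$, then some $\mathbf x$ has $W(\mathbf x,\mathbf y)\ge\varepsilon/2$ and $\mathrm{TV}(\mathcal T\mathbf x,\mathcal T\mathbf y)\le\tau$.*

## 3 Weakly dependent generators

The leak in Theorem 1(b) is a watermark that couples all attributes at once. This suggests restricting the correlations that a generator can produce.

A *partial image* $z$ specifies the attributes in a set $S$. Following Anari et al. [2], we call a distribution *$L$-spectrally independent*, with $L\ge1$, if
$$\operatorname{Var}\Big(\sum_{i\notin S}\alpha_i(X_i)\,\Big|\,z\Big)\le L\sum_{i\notin S}\operatorname{Var}\big(\alpha_i(X_i)\mid z\big)\tag{1}$$
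for every $z$ of positive probability and all functions $\alpha_i$. Product distributions have $L=1$. Spin systems under Dobrushin's condition have bounded $L$ [4]. The definition requires no graph structure and no bound on the order of interactions.

We call $\mathbf y$ *$b$-bounded* if it has full support and $\mathbf y(X_i=a\mid X_{-i})\ge b$ for all $i$, $a$ and $X_{-i}$.

**Theorem 5.** *For $L\ge1$, $b\in(0,\frac12]$ and $\varepsilon\in(0,1]$, there is $C=C(L,b,\varepsilon)$ with the following property. Let $\mathbf x,\mathbf y$ be $L$-spectrally independent, let $\mathbf y$ be $b$-bounded, and let $\mathcal T$ be attribute-wise with stage condition number at most $\kappa$. If $\mathrm{KL}(\mathbf x\|\mathbf y)\ge\varepsilon K$, then*
$$\mathrm{KL}(\mathcal T\mathbf x\|\mathcal T\mathbf y)\ge(2\kappa)^{-C}K\qquad\text{and}\qquad\mathrm{TV}(\mathcal T\mathbf x,\mathcal T\mathbf y)\ge(2\kappa)^{-C}.$$

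Within this class, **the whole pipeline costs only a fixed power of the condition number of one stage.** If $\mathbf y$ also satisfies a transport inequality $W(\cdot,\mathbf y)^2\le C'\,\mathrm{KL}(\cdot\|\mathbf y)/K$, the theorem applies to leaks measured in $W$.

The assumption on $\mathbf x$ cannot be dropped. The uniform distribution meets every condition on $\mathbf y$, including Marton's transport inequality [17]. Yet Theorem 1(b) applies to it at every masking probability $p>0$.

## 4 Training with limited data

Let $\mathbf y_n$ be the empirical distribution of $n$ independent training images. With an unrestricted optimal discriminator, the minimax GAN objective is, up to constants, the Jensen–Shannon divergence [10]
$$J(\mathbf x)=\mathrm{JS}(\mathcal T\mathbf x,\mathcal T\mathbf y_n).$$
Because Theorem 5 is polynomial in $\kappa$, we can afford augmentations strong enough that even this discriminator cannot overfit.

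**Theorem 6.** *(a) Let $K\ge2$, let $\mathbf y$ be $L$-spectrally independent and $b$-bounded, and mask each attribute with probability $1-1/K$. For $\varepsilon\in(0,1]$ there is $C=C(L,b,\varepsilon)$ such that, if $n\ge K^C/\gamma^2$, the following holds with probability at least $1-\gamma$. Every $L$-spectrally independent $\mathbf x$ with $J(\mathbf x)\le J(\mathbf y)$ satisfies $\mathrm{KL}(\mathbf x\|\mathbf y)<\varepsilon K$.*

*(b) Use no augmentation, let $\mathbf y$ be uniform on $\{0,1\}^K$, and let $n=e^{o(K)}$. Then every minimizer of $J$ over product distributions has $\mathrm{KL}(\mathbf x\|\mathbf y)=(\log2-o(1))K$.*

Part (a) covers the minimizers of $J$ over any class of $L$-spectrally independent generators that contains $\mathbf y$. This includes the class in part (b).

## 5 Conclusions

For long attribute-wise pipelines, invertibility alone does not protect against leaks. An unrestricted generator is constrained only as far as single images can be restored. Under the assumptions of Theorem 5, a weakly dependent generator remains constrained at every augmentation probability below one.

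Our results are asymptotic, with impractical constants, and they concern objectives rather than training dynamics. Apart from Proposition 4, they do not cover stages that act on the whole image. In particular, they do not predict the numerical safety limit observed in [12]. The leaks we construct reweight the data distribution and do not create images outside its support.

The closest earlier results on recovery are the exact identifiability theorems of [5, 12]. Lu et al. [16] give a logarithmic lower bound for learning from Gaussian corruption in one dimension. Kruse et al. [14] give stability estimates whose constants grow with the image size. Population recovery obtains polynomial guarantees for individual probabilities under erasures [20] and for sparse distributions under bit flips [8]. Arora et al. [3] fool discriminators of bounded capacity with generators of small support, whereas our discriminator is limited only by the augmentation. To our knowledge, a two-sided characterization valid at every data distribution is new.

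The proofs borrow several ideas. Inverting one stage at a time comes from universal denoising [23], and the hint from Montanari [21]. Theorem 1(b) combines soft covering [11, 24], superposition coding [6], and comparison with erasure channels [22]. Corollary 3 uses an argument in the style of the area theorem [19]. Proposition 4 is a relative of Dor's theorem on embeddings into $L^1$ [9]. Theorem 5 uses the frequency method for backward uniqueness [1]. Its closest precursor is the monotonicity theorem of Klartag and Putterman [13] for a linear evolution under a log-concave measure. Related Wasserstein bounds from moments, for smooth distributions on $\mathbb R^d$, appear in [25].

## Broader impact

Training on corrupted data has been proposed as a way to learn a distribution without exposing individual examples. In our setting, a corruption that destroys a constant amount of information per attribute also hides some substantial changes to the distribution. Accuracy claims for such training therefore need assumptions on the model.

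## References

[1] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 1967.

[2] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.

[3] S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets. *ICML*, 2017.

[4] A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič, and E. Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy factorization. *SODA*, 2022.

[5] A. Bora, E. Price, and A. Dimakis. AmbientGAN: Generative models from lossy measurements. *ICLR*, 2018.

[6] T. Cover. Broadcast channels. *IEEE Trans. Inf. Theory*, 1972.

[7] G. Daras et al. Ambient diffusion: Learning clean distributions from corrupted data. *NeurIPS*, 2023.

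[8] A. De, M. Saks, and S. Tang. Noisy population recovery in polynomial time. *FOCS*, 2016.

[9] L. Dor. On projections in $L_1$. *Ann. of Math.*, 1975.

[10] I. Goodfellow et al. Generative adversarial nets. *NIPS*, 2014.

[11] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

[12] T. Karras, M. Aittala, J. Hellsten, S. Laine, J. Lehtinen, and T. Aila. Training generative adversarial networks with limited data. *NeurIPS*, 2020.

[13] B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.

[14] F. Kruse, L. Baldassari, and I. Dokmanić. Learning clean generative processes from noisy measurements. arXiv:2610.42036.

[15] J. Lin. Divergence measures based on the Shannon entropy. *IEEE Trans. Inf. Theory*, 1991.

[16] H. Lu, Q. Wu, and Y. Yu. Stochastic forward–backward deconvolution: Training diffusion models with finite noisy datasets. *ICML*, 2025.

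[17] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

[18] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[19] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke. The generalized area theorem and some of its consequences. *IEEE Trans. Inf. Theory*, 2009.

[20] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[21] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[22] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. *Convexity and Concentration*, 2017.

[23] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. Weinberger. Universal discrete denoising: Known channel. *IEEE Trans. Inf. Theory*, 2005.

[24] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

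[25] Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.

## A Restoration prevents leaks

**Notation.** For a distribution $\nu$ on $[q]$, let $G(\nu)=1-|\nu|^2=\mathbb E_{a\sim\nu}|e_a-\nu|^2$, where $e_a$ is the $a$th basis vector. For an observation $O$, let
$$\mathrm{err}(O)=\sum_j\mathbb E\,G\big(\mathrm{law}(X_j\mid O)\big)=\sum_{j,a}\mathbb E\operatorname{Var}(1_{X_j=a}\mid O).$$
Then $KR_\eta=\mathrm{err}(V)$, and adding observations cannot increase $\mathrm{err}$. We often use that a vector $v$ whose entries sum to zero satisfies
$$|v|^2\le\|v\|_\infty\|v\|\le\tfrac12\|v\|^2.\tag{2}$$

**Comparing pipelines.** Suppose that stages $\mathcal B_i$ satisfy $\|\mathcal B_if\|\le c_i\|\mathcal T_if\|$ for all $f\in\mathbb R^q$. Then every signed measure $f$ on $[q]^K$ satisfies
$$\Big\|\big(\textstyle\bigotimes_i\mathcal B_i\big)f\Big\|\le\Big(\prod_ic_i\Big)\|\mathcal Tf\|.\tag{3}$$
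To see this, replace one stage at a time. Kernels from a finite set have densities, and fixing the outputs of the other stages leaves a vector in $\mathbb R^q$. Apply the hypothesis to this vector and integrate.

**Proof of Theorem 1(a).** Let $\mathcal H_i$ output $Z_i$ and, with probability $\eta$, also $X_i$. Then
$$\|\mathcal H_if\|=(1-\eta)\|\mathcal T_if\|+\eta\|f\|\le e^{\eta\kappa}\|\mathcal T_if\|.$$
The stage that always outputs $(Z_i,X_i)$ preserves norms, so it satisfies such a bound with constant $\kappa$.

Put $\tau=e^{\eta\kappa K}\mathrm{TV}(\mathcal T\mathbf x,\mathcal T\mathbf y)$. By (3), the laws of $V$ under $\mathbf x$ and $\mathbf y$ are within total variation $\tau$. For each $i$, the laws of $(X_i,V)$ are within $\kappa\tau$.

Now run the restorer designed for $\mathbf y$ on observations of $X\sim\mathbf x$, and let $\mathbf x'$ be the law of its output. Its error probability at each attribute changes by at most $\kappa\tau$, so $W(\mathbf x,\mathbf x')\le R_\eta+\kappa\tau$. On observations of $\mathbf y$ its output has law $\mathbf y$, so $W(\mathbf x',\mathbf y)\le\mathrm{TV}(\mathbf x',\mathbf y)\le\tau$. The triangle inequality and $\kappa\ge1$ finish the proof. ∎

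## B Constructing leaks

Both constructions first produce a nonnegative measure $\tilde{\mathbf x}\ne0$ and then normalize it to a distribution $\mathbf x$. Put $\Delta=\|\mathcal T\tilde{\mathbf x}-\mathcal T\mathbf y\|$. Since $\mathcal T$ preserves mass, the mass of $\tilde{\mathbf x}$ is within $\Delta$ of one. Hence
$$\|\mathbf x-\tilde{\mathbf x}\|\le\Delta,\qquad\mathrm{TV}(\mathcal T\mathbf x,\mathcal T\mathbf y)\le\Delta.\tag{4}$$
Sections B.1–B.4 prove Theorem 1(b).

### B.1 A faint watermark

Let $\theta=\sqrt\eta\le\frac12$. Given $X\sim\mathbf y$, draw $U_1,\dots,U_K\in\{\pm1\}^q$, independently of each other and of $Z$, with
$$P(U_i=u\mid X_i=a)=2^{-q}(1+\theta u_a).$$
Changing one $X_i$ or one $U_i$ changes $\log P(U\mid X)$ by at most
$$\ell=\log\frac{1+\theta}{1-\theta}\le\min(2.2\,\theta,\ \log3).$$

We need two facts about a single attribute with an arbitrary prior $\nu$.

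First, all densities of $U_i$ relative to the uniform measure lie in $[\frac12,\frac32]$. Taylor's bound $\mathrm{KL}(f\|f')\ge\frac12\int(f-f')^2/\max(f,f')$ therefore gives
$$I(U_i;X_i)\ge\tfrac13\theta^2\,\mathbb E_{a\sim\nu}|e_a-\nu|^2=\tfrac13\eta\,G(\nu).\tag{5}$$

Second, let $f$ have mean zero under $\nu$, and put $v_a=f(a)\nu(a)$. Averaging over uniform $u$ and using (2),
$$\operatorname{Var}\mathbb E[f\mid U_i]=\mathbb E_u\frac{\theta^2\langle u,v\rangle^2}{1+\theta\langle u,\nu\rangle}\le2\eta|v|^2\le\eta\|v\|^2\le\eta\operatorname{Var}f.\tag{6}$$
The right side is exactly the variance explained by revealing $X_i$ with probability $\eta$.

Replace the $U_i$ by such hints one at a time. At each step, condition on all other observations $O$ and apply (6) to the centered version of $f(X_i)=P(X_j=a\mid O,X_i)$, for each $j$ and $a$. No replacement increases $\mathrm{err}$, so $\mathrm{err}(Z,U)\ge KR_\eta$. The chain rule and (5) now give
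$$I(U;X)-I(U;Z)=I(U;X\mid Z)=\sum_iI(U_i;X_i\mid Z,U_{<i})\ge\tfrac13\eta\,\mathrm{err}(Z,U)\ge\tfrac13\eta rK.\tag{7}$$

### B.2 Concentration of information

The information that $Z$ carries about $U$ need not concentrate, since $\mathbf y$ is arbitrary. We bound it by a quantity that concentrates given $X$. Set $\delta=\eta r/60$.

Let $t_i(z\mid a)\in[0,q]$ be the density of $\mathcal T_i(\cdot\mid a)$ relative to the probability measure $q^{-1}\sum_{a'}\mathcal T_i(\cdot\mid a')$. Define smoothed densities
$$\tilde t_i=e^{-\delta}t_i+1-e^{-\delta}\in[\delta/2,\,q].$$
Let $\pi(z)$ and $\pi(z\mid u)$ be the densities of $Z$ and of $Z$ given $U=u$. Let $\tilde\pi(z)$ and $\tilde\pi(z\mid u)$ be their counterparts for the smoothed stages. In both cases $\pi\le e^{\delta K}\tilde\pi$. Put
$$g_0(u,z)=\delta K+\log\frac{\tilde\pi(z\mid u)}{\tilde\pi(z)},\qquad g=\max(g_0,0).$$
Then
$$\pi(z\mid u)\le e^{g_0(u,z)}\tilde\pi(z)\le e^{g(u,z)}\tilde\pi(z).\tag{8}$$

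Under the true law of $(U,Z)$,
$$\mathbb Eg_0=\delta K+\mathbb E\log\frac{\tilde\pi(Z\mid U)}{\pi(Z\mid U)}+I(U;Z)+\mathbb E\log\frac{\pi(Z)}{\tilde\pi(Z)}\le I(U;Z)+2\delta K,$$
because the second term is nonpositive by Jensen's inequality. Also $g\le g_0+e^{-g_0}$, and $\mathbb Ee^{-g_0}\le1$ by (8). Thus
$$\mathbb Eg\le I(U;Z)+2\delta K+1.\tag{9}$$

By Bayes' rule, $\tilde\pi(z\mid u)/\tilde\pi(z)$ is a ratio of two mixtures of the numbers $P(u\mid X)$, with weights that do not depend on $u$. So $0\le g\le(\ell+\delta)K$, and changing one $u_i$ changes $g$ by at most $2\ell$. Changing one $z_i$ changes $g$ by at most $2\log(2q/\delta)$.

Given $X$, the pairs $(U_i,Z_i)$ are independent, and each affects $g$ by at most $B=2\log(6q/\delta)$. With $\bar g(X)=\mathbb E[g\mid X]$ and $c=\delta^2/B^2$, McDiarmid's inequality [18] gives
$$\Pr[g(U,Z)>\bar g(X)+\delta K]\le e^{-2cK}.\tag{10}$$

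### B.3 Hiding the leak

Let $n(X)=\lceil e^{\bar g(X)+2\delta K}\rceil$, which is at most $n_*=\lfloor2e^{2K}\rfloor$. Draw a codebook $U^1,\dots,U^{n_*}$ independently from the law of $U$, and define
$$\tilde{\mathbf x}(X)=\frac1{n(X)}\sum_{k\le n(X)}P(X\mid U^k).$$
Each image thus uses as much of the codebook as it needs. Averaging over codebooks gives $\mathbb E\tilde{\mathbf x}=\mathbf y$.

The density of $\mathcal T\tilde{\mathbf x}$ at $z$ is
$$\sum_k\ \sum_{X:\,n(X)\ge k}\frac{P(X\mid U^k)\prod_it_i(z_i\mid X_i)}{n(X)}.$$
Call a term *good* if $g(U^k,z)\le\bar g(X)+\delta K$, and let $a_k(z)$ be the sum of the good terms with index $k$. A good term has $n(X)\ge e^{g(U^k,z)+\delta K}$. By (8),
$$0\le a_k(z)\le e^{-\delta K-g(U^k,z)}\pi(z\mid U^k)\le e^{-\delta K}\tilde\pi(z).$$
The $a_k(z)$ are independent and $\sum_k\mathbb Ea_k(z)\le\pi(z)$. Therefore
$$\operatorname{Var}\sum_ka_k(z)\le e^{-\delta K}\tilde\pi(z)\pi(z).$$

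Since $\int\sqrt{\tilde\pi\pi}\le1$, the good part deviates from its mean by at most $e^{-\delta K/2}$ in expected $L^1$ norm. The expected mass of the remaining terms is the probability in (10). Hence
$$\mathbb E\Delta\le e^{-\delta K/2}+2e^{-2cK}\le3e^{-2cK}.\tag{11}$$

### B.4 Detecting the leak in clean images

Let $\rho_k(X)=P(U^k\mid X)/P(U^k)$, so that $P(X\mid U^k)=\mathbf y(X)\rho_k(X)$ and $\mathbb E\rho_k(X)=1$. Let $\sigma=\sum_{k\le n_*}1/k\le4K$. Define
$$F(X)=\log\sum_{k\le n_*}\frac{\rho_k(X)}{k\sigma}.$$
Then $|F|\le\ell K$, and changing one attribute changes $F$ by at most $\ell$.

Jensen's inequality gives $\mathbb EF(X)\le0$ for each fixed $X$, so $\mathbb E\int F\,d\mathbf y\le0$. For $k\le n(X)$ we have $F(X)\ge\log\rho_k(X)-\log n(X)-\log\sigma$. Inserting this into each term of $\tilde{\mathbf x}$ yields
$$\mathbb E\int F\,d\tilde{\mathbf x}\ge I(U;X)-\mathbb E_{\mathbf y}\log n(X)-\log\sigma.$$
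Since $\log n(X)\le\bar g(X)+2\delta K+\log2$, inequalities (7) and (9) give
$$\mathbb E\int F\,d(\tilde{\mathbf x}-\mathbf y)\ge\tfrac13\eta rK-4\delta K-\log(22K)=\tfrac4{15}\eta rK-\log(22K).$$

By (4) and the two properties of $F$, we have $\int F\,d(\tilde{\mathbf x}-\mathbf y)\le\ell K\,(W(\mathbf x,\mathbf y)+\Delta)$. Consequently
$$\mathbb EW(\mathbf x,\mathbf y)\ge0.12\sqrt\eta\,r-\frac{\log(22K)}{\ell K}-3e^{-2cK}.$$
By (11), the event $\Delta>e^{-cK}$ has probability at most $3e^{-cK}$. Since $W\le1$ and $0.12>\frac19$, for $K\ge K_0(q,\eta,r)$ some codebook has both $\Delta\le e^{-cK}$ and $W\ge\frac19\sqrt\eta\,r$. By (4), this proves Theorem 1(b). ∎

### B.5 Proof of Proposition 4

Keep each image independently with probability $e^{-aK}$. Let $\xi_X$ indicate that $X$ is kept, and set $\tilde{\mathbf x}(X)=e^{aK}\xi_X\mathbf y(X)$. Then
$$\Delta=\mathbb E_Z\Big|\sum_XP(X\mid Z)(e^{aK}\xi_X-1)\Big|.$$
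Terms with $P(X\mid Z)>e^{-2aK}$ contribute at most $2\gamma$ in expectation. The sum of the others has mean zero and variance at most $e^{-aK}$. So $\mathbb E\Delta\le\tau/3$.

A Hamming ball of radius $\varepsilon K$ has at most $e^{aK/2}$ points. The $\mathbf y$-mass within that distance of a kept image therefore has expectation at most $e^{-aK/2}\le\frac16$. By Markov's inequality, with positive probability this mass is at most $\frac12$ and $\Delta\le\tau$. Then $\tilde{\mathbf x}\ne0$, its normalization has $W(\mathbf x,\mathbf y)\ge\varepsilon/2$, and (4) applies. ∎

## C The safety limit

**Proof of Corollary 2.** If statement 2 holds, Theorem 1(a) gives $\operatorname{cond}_\varepsilon\le4\kappa e^{\eta\kappa K}/\varepsilon$ for every $\eta>0$ and large $K$. This is statement 1. If statement 2 fails, then by monotonicity in $\eta$ we have $R_\eta\ge r>0$ along a subsequence, for some $\eta\le\frac14$. Theorem 1(b) then makes $\operatorname{cond}_\varepsilon$ exponentially large along it, with $\varepsilon=\sqrt\eta\,r/9$.

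Statements 2 and 3 are equivalent because
$$\eta R_\eta\le H(X\mid Z)/K\le\eta\log q+h(R_\eta)+R_\eta\log q.$$
For the left inequality, the chain rule gives $H(X\mid Z)\ge H(X_S\mid Z,S)\ge\eta\sum_iH(X_i\mid V)$, and entropy is at least $G$. For the right inequality, use $H(X\mid Z)\le H(X_S\mid S)+\sum_iH(X_i\mid V)$, Fano's inequality, and concavity of $h$. ∎

**Proof of Corollary 3.** Let $p'<p$, with corresponding outputs $Z'$ and $Z$. We can obtain $Z$ from $Z'$ by executing the stages on a random set $S$ of density $\beta=(p-p')/(1-p')$. Thus $R_0(p)$ is nondecreasing in $p$, and the first claim is Theorem 1(a) with $\eta=0$.

For the second claim, take $p_c<p'<p$. Let $O_i$ be the orbit of $X_i$ for a group stage, and a constant for a masking stage. Then $O$ is a function of $X$, and also a function of $Z'$. Moreover, $Z$ can be simulated from $(O,S,Z'_{S^c})$. Hence
$$H(X\mid Z)\ge I(X;Z'_S\mid O,S,Z'_{S^c})\ge\beta\sum_iI(X_i;Z'_i\mid O,Z'_{-i}).$$
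The last step is the chain rule. Each of its terms has the form $H(Z_i'\mid O,Z'_A)-H(Z_i'\mid X_i)$ with $i\notin A$, and is smallest when $A$ contains all other indices.

Let $\mathcal T_i'$ be the stage at probability $p'$, and let $\kappa=2/(1-p')$. For a prior $\nu$, Pinsker's inequality and (2) give
$$I(X_i;Z_i')\ge\tfrac12\mathbb E_{a\sim\nu}\|\mathcal T_i'(e_a-\nu)\|^2\ge G(\nu)/\kappa^2.$$
Since $(O,Z'_{-i})$ is a function of $Z'$, we get $H(X\mid Z)\ge\beta KR_0(p')/\kappa^2$. This is not $o(K)$, so Corollary 2 gives the claim. ∎

## D Weakly dependent generators

We prove Theorem 5 by following the difference between the optimal restorers of $\mathbf x$ and $\mathbf y$ as fewer attributes are shown. The main step is that this difference decays at most like a power of the visible fraction.

### D.1 Reduction to masking

Let $D(s)$ be the KL divergence from $\mathbf x$ to $\mathbf y$ when each attribute is visible with probability $s$. We claim that
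$$\mathrm{KL}(\mathcal T\mathbf x\|\mathcal T\mathbf y)\ge D(b/\kappa^2).\tag{12}$$

Replace the stages by masks one at a time. Given the other outputs, let $\nu$ and $\nu'$ be the laws of $X_i$ under $\mathbf x$ and $\mathbf y$. Every entry of $\nu'$ is at least $b$. Pinsker's inequality, (2), and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\mathcal T_i\nu\|\mathcal T_i\nu')\ge\frac{|\nu-\nu'|^2}{\kappa^2}\ge\frac b{\kappa^2}\mathrm{KL}(\nu\|\nu').$$
The right side is the divergence through a mask with visibility $b/\kappa^2$. By the chain rule, no replacement increases the total divergence, which proves (12).

### D.2 Calculus on partial images

Let $\mathbb E_s$ denote expectation over partial images $z$ of $X\sim\mathbf x$ with visibility $s\in(0,1)$, and put $\lambda=s/(1-s)$. Write $z-i$ for hiding attribute $i$, and $z+ia$ for revealing it with value $a$. Let $x_i(a\mid z)$ and $y_i(a\mid z)$ be the conditional marginals. For a function $f$ of partial images, define $\nabla_if(z)=f(z)-f(z-i)$ and
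$$\mathcal Df=\sum_{i\in S}\nabla_if,\qquad\mathcal Uf(z)=\sum_{i\notin S}\sum_ax_i(a\mid z)\big(f(z+ia)-f(z)\big).$$
The weight of $z$ is $s^{|S|}(1-s)^{K-|S|}\mathbf x(z)$. Comparing and differentiating these weights gives
$$\mathbb E_s\sum_{i\in S}\Phi(z-i,i,z_i)=\lambda\,\mathbb E_s\sum_{i\notin S}\sum_ax_i(a\mid z)\Phi(z,i,a),\qquad s\frac d{ds}\mathbb E_sf=\mathbb E_s\mathcal Df.\tag{13}$$

Let $e(X)\in\mathbb R^{Kq}$ be the one-hot encoding of $X$, and let $m^x(z)$ and $m^y(z)$ be its conditional means under $\mathbf x$ and $\mathbf y$. Put
$$w=m^x-m^y,\qquad N(s)=\mathbb E_s|w|^2,\qquad E(s)=\mathbb E_s\sum_{i\in S}|\nabla_iw|^2,\qquad A=L/b.$$
Since $\mathbf x\ne\mathbf y$, we have $N>0$ on $(0,1)$. We establish three estimates.

**Divergence.** Apply (13) to $f=\log(\mathbf x(z)/\mathbf y(z))$. This gives $(1-s)D'(s)=\mathbb E_s\sum_{i\notin S}\mathrm{KL}(x_i\|y_i)$. Each summand is at least $|w_i|^2$, and at most both $|w_i|^2/b$ and $\log(1/b)$. Hence
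$$N\le D'\le\min\Big(\frac N{b(1-s)},\ \frac Kb\Big).\tag{14}$$

**Drift.** The tower property gives $\mathcal Um^x=0$ and
$$\mathcal Um^y=\sum_{i\notin S}\sum_aw_i(a)\big(m^y(z+ia)-m^y(z)\big)=\operatorname{Cov}_{\mathbf y}\Big(e(X),\ \sum_{i\notin S}\frac{w_i(X_i)}{y_i(X_i\mid z)}\,\Big|\,z\Big).$$
By (1), the second argument has variance at most $L|w|^2/b$. Also $\langle v,e(X)\rangle$ has variance at most $L$ for every unit vector $v$. By Cauchy–Schwarz,
$$|\mathcal Uw|\le A|w|.\tag{15}$$

**Energy.** Fix $z$ and a function $\varphi(X)$, and let $\alpha_i=\mathbb E[\varphi\mid z,X_i]$. Then $\sum_i\operatorname{Var}\alpha_i=\operatorname{Cov}(\varphi,\sum_i\alpha_i)$, so (1) and Cauchy–Schwarz give $\sum_i\operatorname{Var}\alpha_i\le L\operatorname{Var}\varphi$. Summing over the coordinates of $e(X)$,
$$\sum_{i\notin S}\sum_ax_i(a\mid z)\,|m^x(z+ia)-m^x(z)|^2\le L(K-|S|).$$
The same holds for $m^y$ with weights $y_i$, and $x_i\le y_i/b$. By (13),
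$$E\le2(L+L/b)\,\lambda(1-s)K\le4AK.\tag{16}$$

### D.3 Monotonicity of the frequency

Define the frequency $\Lambda=E/N$, and let $\mu=\lambda\,\mathbb E_s\langle w,\mathcal Uw\rangle/N$. By (15), $|\mu|\le\lambda A$. Writing $w(z)=\nabla_iw+w(z-i)$ and using (13),
$$\mathbb E_s\langle w,\mathcal Dw\rangle=(\Lambda+\mu)N.\tag{17}$$
Since $\mathcal D|w|^2=2\langle w,\mathcal Dw\rangle-\sum_i|\nabla_iw|^2$, it follows that
$$sN'=(\Lambda+2\mu)N.\tag{18}$$

To differentiate $E$, we use the pointwise identity
$$\mathcal D\sum_{i\in S}|\nabla_iw|^2=|\mathcal Dw|^2-\sum_{i\ne j\in S}\big\langle\nabla_iw(z-j),\nabla_jw(z-i)\big\rangle.\tag{19}$$
The diagonal terms on the two sides agree. For a pair $i\ne j$, put $u=\nabla_iw(z-j)$ and $v=\nabla_jw(z-i)$. Then $\nabla_iw(z)=u+d$ and $\nabla_jw(z)=v+d$, with the same second difference $d$. The contributions of the pair agree because
$$|u+d|^2-|u|^2+|v+d|^2-|v|^2=2\langle u+d,v+d\rangle-2\langle u,v\rangle.$$

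Now put $\alpha_i(a)=w(z+ia)-w(z)$. Applying (13) twice, the expectation of the last sum in (19) equals
$$\lambda^2\,\mathbb E_s\sum_{i\ne j\notin S}\mathbb E_{\mathbf x}\big[\langle\alpha_i(X_i),\alpha_j(X_j)\rangle\mid z\big].$$
Add the nonnegative diagonal terms. The vector $\sum_i\alpha_i(X_i)$ has conditional mean $\mathcal Uw$, and (1) for $\mathbf x$ bounds its variance coordinate by coordinate. The expression is therefore at most
$$\lambda^2\,\mathbb E_s|\mathcal Uw|^2+\lambda LE\le(\lambda^2A^2+\lambda L\Lambda)N.$$

By (17) and Cauchy–Schwarz, $\mathbb E_s|\mathcal Dw|^2\ge(\Lambda+\mu)^2N$. Combining these bounds with (13), (18) and (19),
$$s\Lambda'=\frac{sE'}N-\Lambda(\Lambda+2\mu)\ge\mu^2-\lambda^2A^2-\lambda L\Lambda\ge-\lambda^2A^2-\lambda L\Lambda.\tag{20}$$
The number of attributes does not appear in this inequality.

### D.4 Proof of Theorem 5

Let $\varepsilon_1=b\varepsilon/2\le\frac14$ and $M=A/\varepsilon_1$. By (14), $D(1-\varepsilon_1)\ge D(1)-\varepsilon K/2\ge\varepsilon K/2$. So some $s_1\in(0,1-\varepsilon_1)$ has $D'(s_1)\ge\varepsilon K/2$. By (14) and (16),
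$$N(s_1)\ge\varepsilon_1^2K,\qquad\Lambda(s_1)\le4M^2.$$

On $(0,1-\varepsilon_1]$, both $\lambda$ and $\lambda/s$ are at most $1/\varepsilon_1$. There (20) gives $\Lambda'\ge-M^2-M\Lambda$, so $(\Lambda+M)e^{Ms}$ is nondecreasing. For $s\le s_1$, equation (18) then yields
$$s(\log N)'\le\Lambda+2M\le m:=6M^2e^M.$$
Hence $N(s)\ge N(s_1)(s/s_1)^m\ge N(s_1)s^m$.

For $s_1\le s\le\frac12$, equation (18) gives $(\log N)'\ge-2M$. So $N(s)\ge e^{-2M}N(s_1)\ge N(s_1)s^m$ in this range as well.

Thus $N(s)\ge\varepsilon_1^2Ks^m$ for all $s\le\frac12$. Since $b/\kappa^2\le\frac12$, inequalities (12) and (14) give
$$\mathrm{KL}(\mathcal T\mathbf x\|\mathcal T\mathbf y)\ge\frac{\varepsilon_1^2}{m+1}\Big(\frac b{\kappa^2}\Big)^{m+1}K,$$
which is the first claim.

Finally, $\mathbf y\ge b^K$ pointwise, so the likelihood ratio $\rho=d\mathcal T\mathbf x/d\mathcal T\mathbf y$ is at most $b^{-K}$. The function $\rho\log\rho-\rho+1$ is at most $1-\rho$ for $\rho\le1$, and at most $(\rho-1)\log\rho$ for $\rho\ge1$. Therefore
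$$\mathrm{KL}(\mathcal T\mathbf x\|\mathcal T\mathbf y)\le\big(1+K\log\tfrac1b\big)\mathrm{TV}(\mathcal T\mathbf x,\mathcal T\mathbf y)\le\frac Kb\,\mathrm{TV}(\mathcal T\mathbf x,\mathcal T\mathbf y).$$
The second claim follows after increasing $C$. ∎

## E Training with limited data

Pinsker's inequality gives $\mathrm{JS}\ge\mathrm{TV}^2/2$. The bounds $2\min(t,1-t)\le h(t)/\log2\le2\sqrt{t(1-t)}$ (see [15]) give
$$1-\mathrm{TV}(\mathbf x,\mathbf x')\le1-\frac{\mathrm{JS}(\mathbf x,\mathbf x')}{\log2}\le\sum_X\sqrt{\mathbf x(X)\mathbf x'(X)}.\tag{21}$$

**Proof of Theorem 6(a).** Let $\tau=\mathrm{TV}(\mathcal T\mathbf y_n,\mathcal T\mathbf y)$. For a fixed visible set $S$, the empirical marginal has expected total variation error at most $\sqrt{q^{|S|}/n}$, by Cauchy–Schwarz. Each attribute is visible with probability $1/K$, so
$$\mathbb E\tau\le n^{-1/2}\big(1+\sqrt q/K\big)^K\le e^{\sqrt q}n^{-1/2}.$$
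By Markov's inequality, $\tau\le e^{\sqrt q}K^{-C/2}$ with probability at least $1-\gamma$.

By (21), $J(\mathbf y)\le\tau$. Any $\mathbf x$ with $J(\mathbf x)\le J(\mathbf y)$ therefore satisfies
$$\mathrm{TV}(\mathcal T\mathbf x,\mathcal T\mathbf y)\le\sqrt{2\tau}+\tau\le3\sqrt\tau.$$
The stage condition number is at most $K$, and $q\le1/b$. For sufficiently large $C(L,b,\varepsilon)$, the right side is below the total variation bound of Theorem 5. Hence $\mathrm{KL}(\mathbf x\|\mathbf y)<\varepsilon K$. ∎

**Proof of Theorem 6(b).** A point mass at a training image is a product distribution, and its total variation distance from $\mathbf y_n$ is at most $1-1/n$. By (21), any minimizer $\mathbf x$ satisfies
$$\frac1n\le\sum_X\sqrt{\mathbf x(X)\mathbf y_n(X)}\le\sqrt{n\max_X\mathbf x(X)}.$$
So some image $X^*$ has $\mathbf x(X^*)\ge n^{-3}$. Since $\mathbf x$ is a product distribution,
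$$\sum_i\mathbf x(X_i\ne X_i^*)\le-\log\mathbf x(X^*)\le3\log n=o(K).$$
Concavity of $h$ gives $H(\mathbf x)=o(K)$. The claim follows from $\mathrm{KL}(\mathbf x\|\mathbf y)=K\log2-H(\mathbf x)$. ∎
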